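# The Chibisov–O'Reilly problem for an arbitrary countable class of sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

CHIBISOV [6] and O'REILLY [12] determined, by an integral test, the functions by which the uniform empirical process may be divided without destroying its weak convergence. EINMAHL, RUYMGAART and WELLNER [8] solved the corresponding problem for quadrants and rectangles under the uniform law on $[0,1]^d$. Their answer depends on the index class, and they conjectured an extension to densities bounded away from $0$ and $\infty$.

Two general theorems bear on this question. For Vapnik–Chervonenkis (VC) classes, ALEXANDER [1] showed that convergence holds exactly when a tight Gaussian limit exists and the envelope has tail $o(t^{-2})$. For general classes of sets *without* weights, GINÉ and ZINN [10] and TALAGRAND [14] showed that it holds exactly when the Gaussian limit exists and the largest shattered subsample has size $o_p(n^{1/2})$. Weights that are functions of the variance are studied in ALEXANDER [2] and GINÉ and KOLTCHINSKII [9]. Sufficient conditions of bracketing type are given in [3].

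We give a necessary and sufficient condition for i.i.d. observations with any law, any countable class of sets and any positive weight. The weight need not be monotone, or even a function of the probability of the set.

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, let $U_n(f)=n^{-1/2}\sum_{i\le n}(f(X_i)-Pf)$, and let $W$ be the isonormal process on $L^2(P)$. Sets are identified with their indicators, and $\|\cdot\|_{\mathcal D}$ is the supremum of the absolute value over $\mathcal D$. The letters $K,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Throughout, $\mathcal C$ is a countable family of measurable sets, repetitions allowed, and $q:\mathcal C\to(0,\infty)$ is arbitrary. Complementation only changes the sign of $U_n$, so we assume
$$P(C)\le 1/2,\qquad C\in\mathcal C. \tag{1.1}$$
We call $q$ *admissible* if $U_n/q$ has a.s. bounded paths and converges weakly in $\ell^\infty(\mathcal C)$ to a tight limit. We call it *pregaussian* if $W/q$ has a tight version in $\ell^\infty(\mathcal C)$. By (1.1), either property makes $P(C)/q(C)$ bounded, so the first implies the second. An uncountable family reduces to a countable subfamily if every pair $(1_C,q(C))$ is a pointwise limit of pairs from that subfamily.

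For $y>0$ and $0<\sigma\le1$ put
$$\mathcal C_y=\{C:q(C)\le y\}\cup\{\emptyset\},\qquad u(y)=P\Big(\bigcup\mathcal C_y\Big),\qquad q_*(\sigma)=\inf\{q(C):P(C)\ge\sigma\},$$
with $\inf\emptyset=\infty$. A class $\mathcal D$ *shatters* $I\subset\{1,\dots,n\}$ if every subset of $I$ has the form $\{i\in I:X_i\in C\}$ with $C\in\mathcal D$. Let $V_n(\mathcal D)$ be the largest size of a shattered set, let $v_n(\mathcal D)=EV_n(\mathcal D)$, and define the *weighted shattering number*
$$D_n=\sup_{y>0}V_n(\mathcal C_y)/y .$$

Our main result, Theorem 2.1, is
$$q\text{ is admissible}\iff q\text{ is pregaussian and }n^{-1/2}D_n\to_p0. \tag{1.2}$$
For $q\equiv1$ this is Talagrand's theorem, of which we obtain a short proof. For a VC class it is Alexander's theorem for weighted indicators. Inequality 2.4 is a two-sided version with absolute constants.

Section 3 shows that, for every $P$ and $\mathcal C$, different levels of the weight interact only through the original test
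$$\int_0^1\sigma^{-1}\exp(-\lambda q_*^2(\sigma)/\sigma)\,d\sigma<\infty\quad\text{for all }\lambda>0. \tag{1.3}$$
For VC classes this removes the Gaussian hypothesis: $q$ is admissible if and only if (1.3) holds and
$$u(y)=o(y^2)\quad\text{as }y\downarrow0. \tag{1.4}$$

Sections 4 and 5 give explicit answers for two classes that are not VC, with weights that are continuous and monotone in the volume. For quadrants of all dimensions under the uniform law, a third condition appears, which follows neither from the Gaussian condition nor from (1.4). For convex subsets of a uniformly sampled disc that omit probability $\sigma$, the critical weight is $\sigma^{1/4}$.

We finish this section with the standard tools; see [5] and [16, Section 2.3 and Appendix A.2]. For a countable $\mathcal F\subset L^2(P)$ with $\|P\|_{\mathcal F}<\infty$, write $\mathcal F(\eta)=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_2\le\eta\}$.

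* $\mathcal F$ is pregaussian if and only if it is totally bounded in $L^2(P)$ and $E\|W\|_{\mathcal F(\eta)}\to0$ as $\eta\downarrow0$.
* $\mathcal F$ is Donsker if and only if it is totally bounded and $\lim_{\eta\downarrow0}\limsup_nE\|U_n\|_{\mathcal F(\eta)}=0$. Its envelope then has tail $o(t^{-2})$.
* With independent signs $\varepsilon_i$ and standard normals $g_i$,
$$\sqrt n\,E\|U_n\|_{\mathcal F}\le KE\Big\|\sum_{i\le n}g_if(X_i)\Big\|_{\mathcal F},\qquad E\Big\|\sum_{i\le n}\varepsilon_if(X_i)\Big\|_{\mathcal F}\le\sqrt n\,\big(2E\|U_n\|_{\mathcal F}+\|P\|_{\mathcal F}\big). \tag{1.5}$$

We also use PAJOR's lemma [13], that a family of $N$ distinct subsets of a finite set shatters at least $N$ subsets, and the following consequence of [5, Theorem 12.5].

**Theorem 1.1** (Talagrand's inequality). *If $0\le f\le b$ and $Pf^2\le s^2$ for all $f$ in a countable class $\mathcal F$, then for $t>0$*
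$$P\big(\|U_n\|_{\mathcal F}>2E\|U_n\|_{\mathcal F}+t\big)\le e^{-t^2/(Ks^2)}+e^{-t\sqrt n/(Kb)}.$$

## 2. Weight functions for general classes of sets

Let $\Delta_n(\mathcal F)$ be the number of distinct traces $(f(X_1),\dots,f(X_n))$, $f\in\mathcal F$. Sauer's lemma bounds $\log\Delta_n$ by $V_n$ with a logarithmic loss. We avoid this loss by using all smaller sample sizes. The device of integrating a mean cardinality comes from the occupancy method in combinatorics; see [7].

**Inequality 2.1.** *For every nonempty countable class of sets $\mathcal D$,*
$$E\log\Delta_n(\mathcal D)\le2\sum_{m=1}^n v_m(\mathcal D)/m .$$

**Proof.** Fix the sample and let $\Sigma$ be the family of shattered index sets. It is closed under taking subsets, and $\Delta_n\le|\Sigma|$ by Pajor's lemma. Let $I_\lambda$ take the value $I\in\Sigma$ with probability proportional to $\lambda^{|I|}$. Differentiating $\log\sum_{I\in\Sigma}\lambda^{|I|}$ gives
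$$\log|\Sigma|=\int_0^1E|I_\lambda|\,\frac{d\lambda}{\lambda}.$$

Put $p=\lambda/(1+\lambda)$. Given $I_\lambda\setminus\{i\}$, which belongs to $\Sigma$, the probability that $i\in I_\lambda$ is $p$ or $0$. Revealing the indices one at a time, we can therefore couple $I_\lambda$ with a superset $B$ that contains each index independently with probability $p$. Hence $|I_\lambda|$ is at most the largest size of a shattered subset of $B$. Averaged over $B$ and the sample, this size equals $\sum_m\binom nmp^m(1-p)^{n-m}v_m$.

Finally, $d\lambda/\lambda\le2\,dp/p$ for $p\le1/2$, and $\int_0^1\binom nmp^{m-1}(1-p)^{n-m}dp=1/m$. ∎

The next proof combines Gaussian comparison, as in [10], with an offset symmetrization, as in [11].

**Inequality 2.2.** *Let $\mathcal F\ni0$ be a countable class of functions with values in $\{-1,0,1\}$. Then*
$$E\|U_n\|_{\mathcal F}\le K\big(E\|W\|_{\mathcal F}+n^{-1/2}E\log\Delta_n(\mathcal F)\big).$$

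**Proof.** Let $h$ range over the functions $(f-f')^2$. These take values in $[0,4]$ and have at most $\Delta_n^2$ traces. Put
$$Z=\sup_h\Big(\sum_{i\le n}h(X_i)-3nPh\Big)\ge0.$$
Introduce an independent copy $(X_i')$ of the sample and use $x-3x'=2(x-x')-(x+x')$. Jensen's inequality and random exchanges of $X_i$ with $X_i'$ give
$$EZ\le E\sup_h\sum_i\big(h(X_i)-3h(X_i')\big)\le2E\sup_h\sum_i(2\varepsilon_i-1)h(X_i).$$
For $0\le x\le4$ we have $Ee^{(2\varepsilon_1-1)x/8}\le e^{x^2/32-x/8}\le1$. Consequently $EZ\le32E\log\Delta_n$.

Now fix the sample and keep one $f$ for each trace. Since
$$\sum_i(f-f')^2(X_i)\le3nP(f-f')^2+Z,$$
the Sudakov–Fernique inequality compares $\sum_ig_if(X_i)$ with $\sqrt{3n}\,W(f)+\sqrt{Z/2}\,g'_f$, where the $g'_f$ are further independent standard normals. Thus
$$E_g\max_f\sum_ig_if(X_i)\le\sqrt{3n}\,E\|W\|_{\mathcal F}+\sqrt{Z\log\Delta_n}.$$
Inserting absolute values costs a factor $2$, because $0\in\mathcal F$. Take expectations and apply the Cauchy–Schwarz inequality and (1.5). ∎

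To introduce the weight, write
$$f_C=1_C/q(C),\qquad M=\sup_Cf_C,\qquad \gamma=E\|W/q\|_{\mathcal C}.$$
Divide $\mathcal C$ into the layers $\mathcal L_k=\{C:2^{k-1}<q(C)\le2^k\}$, $k\in\mathbf Z$. Put $s_k=\sup_{C\in\mathcal L_k}\|f_C\|_2$, with $s_k=0$ for an empty layer, and $\mathcal E_r=\bigcup_{|k|>r}\mathcal L_k$.

**Lemma 2.1.** *If $\gamma<\infty$, the $j$-th largest of the $s_k$ is at most $K\gamma/\sqrt{\log(j+1)}$. If $q$ is pregaussian, then $E\|W/q\|_{\mathcal E_r}\to0$ as $r\to\infty$, and*
$$\sum_k\exp(-\lambda/s_k^2)<\infty\quad\text{for all }\lambda>0. \tag{2.1}$$

**Proof.** Suppose that $s_k>\epsilon$ for $j$ indices. At least half of them have the same parity. For each of these choose $C_k\in\mathcal L_k$ with $\|f_{C_k}\|_2>\epsilon$. If $k<k'$, then $q(C_{k'})\ge2q(C_k)$, so $f_{C_k}-f_{C_{k'}}\ge f_{C_k}/2$ on $C_k$. Including $0$, we have at least $1+j/2$ functions at mutual distances exceeding $\epsilon/2$. Sudakov's minoration gives the first assertion.

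If $q$ is pregaussian, the $f_C$ are totally bounded in $L^2(P)$, so their squares are uniformly integrable. Hence $s_k\to0$ as $k\to-\infty$. Also $s_k\le2^{1-k}\to0$ as $k\to\infty$. It follows that $E\|W/q\|_{\mathcal E_r}\to0$. The first assertion, applied to $\mathcal E_r$ with $r$ large, now yields (2.1). ∎

**Inequality 2.3.** *For every $n$ we have $E\|U_n/q\|_{\mathcal C}\le K(\gamma+\beta_n+\mu_n)$, where*
$$\beta_n=\sup_{y>0}\frac1{y\sqrt n}\sum_{m=1}^n\frac{v_m(\mathcal C_y)}m,\qquad \mu_n=n^{-1/2}E\max_{i\le n}M(X_i).$$

**Proof.** We may assume that the right side is finite and that $\mu_n>0$. Put $\tau=2\sqrt n\mu_n$, so that $P(\max_iM(X_i)\le\tau)\ge1/2$. Considering the events on which exactly one $M(X_i)$ exceeds $\tau$, we obtain
$$nP(M1_{\{M>\tau\}})\le2\sqrt n\mu_n.$$
If $q(C)<1/\tau$, then $f_C\le M1_{\{M>\tau\}}$. These sets therefore contribute at most $4\mu_n$, and we discard them.

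Let $Y_k=\|U_n/q\|_{\mathcal L_k}$. Inequalities 2.1 and 2.2, applied to $\mathcal L_k\cup\{\emptyset\}\subset\mathcal C_{2^k}$, give $EY_k\le K(\gamma+\beta_n)$. Only layers with $2^k\ge1/\tau$ remain. On the $i$-th of these, $i\ge0$, we have $f_C\le2^{1-i}\tau$. By Theorem 1.1 and Lemma 2.1,
$$P\Big(\sup_k(Y_k-2EY_k)>t\Big)\le\sum_{j\ge1}(j+1)^{-t^2/(K\gamma^2)}+\sum_{i\ge0}e^{-2^it/(K\mu_n)}.$$
Integrate this bound from a sufficiently large multiple of $\gamma+\mu_n$ to $\infty$. ∎

**Inequality 2.4.** *With infinite values allowed,*
$$\sup_nE\|U_n/q\|_{\mathcal C}\asymp E\|W/q\|_{\mathcal C}+\sup_nn^{-1/2}ED_n .$$

**Proof.** Since $\emptyset\in\mathcal C_y$, we have $\max_{i\le n}M(X_i)\le D_n$. Also $\beta_n\le n^{-1/2}\sum_{m\le n}ED_m/m$. Inequality 2.3 gives the upper bound.

Call the left side $A$. By the finite-dimensional central limit theorem, the weighted $P$-Brownian bridge has expected supremum norm at most $A$. By (1.1) this implies $\sup_CPf_C\le KA$, and hence $\gamma\le KA$.

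Suppose that $\mathcal C_y$ shatters $I$. For every choice of signs, some $C\in\mathcal C_y$ picks out exactly the $i\in I$ with $\varepsilon_i=1$. Therefore
$$E_\varepsilon\sup_{C\in\mathcal C_y}\sum_{i\in I}\varepsilon_if_C(X_i)\ge\frac{|I|}{2y}. \tag{2.2}$$
By Jensen's inequality, extending the sum to all $i\le n$ does not decrease the left side. Now (1.5) gives $ED_n\le K\sqrt nA$. ∎

**Theorem 2.1.** *Let $P$ be arbitrary, let $\mathcal C$ be countable and satisfy (1.1), and let $q:\mathcal C\to(0,\infty)$. The following are equivalent.*

(i) *$q$ is admissible.*

(ii) *$q$ is pregaussian and $n^{-1/2}D_n\to_p0$.*

(iii) *$q$ is pregaussian and $\delta_n:=\sup_{y>0}v_n(\mathcal C_y)/y=o(n^{1/2})$.*

**Proof.** Each of (ii) and (iii) implies (1.4). Indeed, with $y=n^{-1/2}$, each forces
$$1-(1-u(y))^n=P(V_n(\mathcal C_y)\ge1)\to0,$$
and $u$ is monotone. Moreover, (1.4) is equivalent to $P(M>t)=o(t^{-2})$, which also follows from (i). This tail condition gives $\mu_n\to0$, since for every $\epsilon>0$
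$$\mu_n\le\epsilon+\sqrt n\int_{\epsilon\sqrt n}^\infty P(M>t)\,dt.$$

(i)⇒(ii). Partition $\mathcal F=\{f_C\}\cup\{0\}$ into finitely many cells, say $N$, of $L^2$-diameter at most $\eta$. Put
$$R_n=E_\varepsilon\Big\|\sum_{i\le n}\varepsilon_ih(X_i)\Big\|_{\mathcal F(\eta)}.$$

Suppose that $\mathcal C_y$ shatters a set $I$ of size $k>8\log N$. Among $2^k$ witnessing sets, at least $2^k/N$ have $f_C$ in the same cell. At most $2^ke^{-k/8}<2^k/N$ subsets of $I$ have size at most $k/4$. By Pajor's lemma, the witnesses in that cell shatter some $J\subset I$ with $|J|>k/4$.

Apply (2.2) to $J$ and these witnesses. Subtracting a fixed member of the cell from every $f_C$ leaves the expectation unchanged. Hence $k/y\le8R_n$.

If instead $1\le k\le8\log N$, then $k/y\le8\log N\cdot\max_iM(X_i)$. Combining the two cases with (1.5),
$$n^{-1/2}ED_n\le16E\|U_n\|_{\mathcal F(\eta)}+8\eta+8\mu_n\log N .$$
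Let $n\to\infty$ and then $\eta\downarrow0$.

(ii)⇒(iii). Deleting an observation lowers $V_n$ by at most one, and only if it belongs to a fixed largest shattered set. The Efron–Stein inequality therefore gives $\operatorname{Var}V_n\le v_n$; see [5, Section 3.3]. By the Paley–Zygmund inequality, $v_n\ge1$ implies $P(V_n\ge v_n/2)\ge1/8$.

Fix $\epsilon>0$, take $n$ so large that $P(D_n\ge\epsilon\sqrt n/2)<1/8$, and suppose that $v_n(\mathcal C_y)\ge\epsilon y\sqrt n$. Then $v_n(\mathcal C_y)<1$, so $y<1/(\epsilon\sqrt n)$. Since $v_n(\mathcal C_y)\le nu(y)$, we obtain $u(y)\ge\epsilon^2y^2$. For large $n$ this contradicts (1.4).

(iii)⇒(i). The $\delta_m$ are non-decreasing, hence all finite, and $\beta_n\le n^{-1/2}\sum_{m\le n}\delta_m/m\to0$. Inequality 2.3, applied to $\mathcal E_r$, and Lemma 2.1 give
$$\lim_{r\to\infty}\limsup_nE\|U_n/q\|_{\mathcal E_r}=0. \tag{2.3}$$

On $\mathcal D=\mathcal C\setminus\mathcal E_r$ both $q$ and $1/q$ are bounded. Thus $\mathcal D$ is a pregaussian class of sets, and $E\log\Delta_n(\mathcal D)=o(\sqrt n)$ by Inequality 2.1. The difference class $\mathcal D(\eta)$ has at most $\Delta_n(\mathcal D)^2$ traces. Inequality 2.2, applied to it, shows that $\mathcal D$ is Donsker.

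Hence $U_n/q$ converges on $\mathcal D$. Together with (2.3), this proves asymptotic tightness on $\mathcal C$. The finite-dimensional distributions converge, so (i) follows. ∎

## 3. The integral test and weight functions for VC classes

For a countable class $\mathcal D\ni\emptyset$ define
$$a(\mathcal D)=\sup_m\frac{v_m(\mathcal D)}{\sqrt m},\qquad A(\mathcal D)=\sup_nE\|U_n\|_{\mathcal D},\qquad b(\mathcal D)=\sum_{m\ge1}\frac{v_m(\mathcal D)}{m^{3/2}}.$$
Under (1.1), Inequality 2.4 with $q\equiv1$ reads
$$A(\mathcal D)\asymp E\|W\|_{\mathcal D}+a(\mathcal D). \tag{3.1}$$

**Inequality 3.1.** *Let $u=P(\bigcup\mathcal D)$. Then $a(\mathcal D)\ge\sqrt u/3$ and $A(\mathcal D)\le Kb(\mathcal D)$, whether or not (1.1) holds. If (1.1) holds and $b(\mathcal D)<\infty$, then $\mathcal D$ is Donsker.*

**Proof.** Assume $u>0$ and put $m_0=\lceil1/u\rceil\le2/u$. Then $v_{m_0}\ge1-e^{-1}$, which gives the first bound.

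Now assume $b<\infty$ and let $h_m=1+E\log\Delta_m$. A collection of sets in $\mathcal D$ at mutual distances $P(C\triangle C')>8h_m/m$ has at most $e^{3h_m}$ members. Otherwise take $N$ of them with $e^{3h_m}<N\le2e^{3h_m}$. Their traces on $m$ observations are distinct with probability at least $1-N^2e^{-8h_m}/2>1/2$. This would give $E\log\Delta_m>3h_m/2$, a contradiction.

For $m\ge m_0$ we have $E\log\Delta_m\ge c$, so $h_m\le K\sum_{j\le m}v_j/j$ by Inequality 2.1. Chain from $\emptyset$ through maximal separated collections for $m_i=2^im_0$, $i\ge0$. This yields
$$E\|W\|_{\mathcal D}\le K\sum_{i\ge0}h_{m_i}/\sqrt{m_i}\le Kb,$$
and convergence of the series shows that $\mathcal D$ is pregaussian. Since $v_m$ is non-decreasing, $a\le b$ and $v_m=o(\sqrt m)$. Inequalities 2.1 and 2.2 give $A\le Kb$, and Theorem 2.1 gives the last assertion. ∎

**Lemma 3.1.** *Conditions (1.3) and (2.1) are equivalent. They imply that $\bar\sigma(y):=\sup_{C\in\mathcal C_y}P(C)$ is $o(y^2)$ as $y\downarrow0$.*

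**Proof.** Integrate $2\lambda y\sigma^{-2}e^{-\lambda y^2/\sigma}$ over the set of $(\sigma,y)\in(0,\infty)^2$ for which some $C$ has $P(C)\ge\sigma$ and $q(C)\le y$. The two orders of integration give
$$\int_0^1e^{-\lambda q_*^2(\sigma)/\sigma}\,\frac{d\sigma}\sigma=2\int_0^\infty e^{-\lambda y^2/\bar\sigma(y)}\,\frac{dy}y .$$
As $\bar\sigma$ is monotone, (1.3) holds if and only if $\sum_k\exp(-\lambda4^k/\bar\sigma(2^k))<\infty$ for all $\lambda>0$. This implies the last assertion. Moreover,
$$s_k^2/4\le4^{-k}\bar\sigma(2^k)\le\sup_{i\ge0}4^{-i}s_{k-i}^2 .$$

The left inequality shows that (1.3) implies (2.1). Conversely, under (2.1) the number $s=\sup_ks_k$ is finite, and
$$\sum_{i\ge0}\sum_ke^{-\lambda4^i/s_k^2}\le\sum_{i\ge0}e^{-\lambda(4^i-1)/s^2}\sum_ke^{-\lambda/s_k^2}<\infty .$$
The right inequality then gives (1.3). ∎

**Theorem 3.1.** *In the setting of Theorem 2.1, $q$ is admissible if and only if (1.3) holds, every $\mathcal C_y$ is Donsker, and $A(\mathcal C_y)=o(y)$ both as $y\downarrow0$ and as $y\to\infty$.*

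**Proof.** (⇒) Lemmas 2.1 and 3.1 give (1.3). Each $\mathcal C_y$ is Donsker because $q$ is bounded on it. Next,
$$a(\mathcal C_y)/y\le\sup_m\min\{\delta_m/\sqrt m,\ \sqrt m\,u(y)/y\},$$
which tends to $0$ at both ends. Also
$$E\|W\|_{\mathcal C_y}/y\le E\|W/q\|_{\mathcal E_r}+2^r\gamma/y,$$
and the last term may be omitted when $y\le2^{-r-1}$. Now apply Lemma 2.1 and (3.1).

(⇐) By (3.1), $E\|W/q\|_{\mathcal L_k}\to0$ as $|k|\to\infty$. The probability that $\|W/q\|_{\mathcal L_k}$ exceeds its mean by $\epsilon$ is at most $\exp(-\epsilon^2/(2s_k^2))$. By Lemma 3.1 and the Borel–Cantelli lemma, $\|W/q\|_{\mathcal L_k}\to0$ a.s. Since $W/q$ is tight on each layer, $q$ is pregaussian.

By (3.1) again, $v_n(\mathcal C_y)/(y\sqrt n)$ is small, uniformly in $n$, for $y$ outside a sufficiently large interval $[1/y_0,y_0]$. Inside that interval it is at most $y_0v_n(\mathcal C_{y_0})/\sqrt n$, which tends to $0$ by Theorem 2.1 with constant weight. Thus condition (iii) of that theorem holds. ∎

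**Theorem 3.2.** *Let $\mathcal C$ be a countable VC class satisfying (1.1), with $P$ and $q$ arbitrary. Then $q$ is admissible if and only if (1.3) and (1.4) hold.*

**Proof.** If $V$ is the VC dimension of $\mathcal C\cup\{\emptyset\}$, then $v_m(\mathcal C_y)\le\min\{V,mu(y)\}$. By Inequality 3.1 and (3.1), $\mathcal C_y$ is Donsker and
$$c\sqrt{u(y)}\le A(\mathcal C_y)\le K\sqrt{Vu(y)}.$$
Apply Theorem 3.1. ∎

As in [8], let $\mathcal Q^*$ consist of the continuous non-decreasing functions on $[0,1]$ that are positive on $(0,1]$, and let $\mathcal Q_0$ consist of those passing the test (1.3). For weights of this special kind, closely related results are in [1] and [2].

**Corollary 3.1.** *Let $F$ be a continuous distribution function on $\mathbf R^d$, and let $q,\tilde q\in\mathcal Q^*$ with $q(0)=0$. The weight $q(F(t))\tilde q(1-F(t))$ is admissible for the quadrants with $0<F(t)<1$ if and only if $q,\tilde q\in\mathcal Q_0$ and*
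$$P(F(X_1)\le\sigma)=o(q^2(\sigma))\quad\text{as }\sigma\downarrow0 .$$

**Proof.** It suffices to use rational $t$. We may treat separately the quadrants with $F(t)\le1/2$, weighted by $q$, and the complements of the others, weighted by $\tilde q$. On $(0,1/2)$ the function $q_*$ equals $q$ and $\tilde q$, respectively.

In the first family, the union of the sets of probability at most $\sigma$ lies between $\{F<\sigma\}$ and $\{F\le\sigma\}$. Thus (1.4) is the displayed condition. In the second family this union has probability at most $d\sigma$, so (1.4) follows from (1.3) by Lemma 3.1. ∎

For a density on $[0,1]^d$ bounded away from $0$ and $\infty$, the displayed probability has order $\sigma(\log1/\sigma)^{d-1}$. This gives the extension for quadrants anticipated in [8].

## 4. Weight functions for quadrants of all dimensions

Let $P$ be the uniform product law on $[0,1]^{\mathbf N}$. For rational $t\in(0,1]^d$ put $|t|=t_1\cdots t_d$ and $Q_t=\{x:x_j\le t_j\text{ for }j\le d\}$.

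**Inequality 4.1.** *Let $\ell_d\in[\log2,\infty]$ for $d\in\mathbf N$. Let $\mathcal D$ consist of $\emptyset$ and, for every $d$, the $d$-dimensional $Q_t$ with $|t|\le e^{-\ell_d}$. Put $L=\sup_dd/\ell_d$ and $u=P(\bigcup\mathcal D)$. Then*
$$a(\mathcal D)\asymp A(\mathcal D)\asymp b(\mathcal D)\asymp\begin{cases}\sqrt u,&L\le1,\\ \sqrt L,&L>1.\end{cases}$$

**Proof.** By Section 3 it suffices to bound $b$ above and $a$ below. Let $\Gamma_d$ be a sum of $d$ independent standard exponentials. The smallest $d$-dimensional quadrant containing $k$ given observations has volume distributed as $\exp(-\Gamma_d/k)$.

Suppose that $k+1$ observations are shattered. The quadrant omitting exactly one of them uses a coordinate in which that observation is the strict maximum. These $k+1$ coordinates are distinct, so one of the quadrants has dimension greater than $k$. Therefore
$$P(V_m>k)\le\binom mk\sum_{d>k}P(\Gamma_d\ge k\ell_d). \tag{4.1}$$

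First let $L\le1$, so that $\ell_d\ge d$. Write $P(\Gamma_d\ge x)=e^{-x}e_d(x)$, where $e_d(x)=\sum_{i<d}x^i/i!$. For finite $\ell_d$ we have
$$P(\Gamma_d\ge\ell_d)\le u,\qquad e_d(k\ell_d)\le k^{d-1}e_d(\ell_d),\qquad e_d(\ell_d)\ge2^{d-1}.$$
For $k\ge4$ it follows that
$$P(\Gamma_d\ge k\ell_d)\le u^k(k2^{1-k})^{d-1}\le u^k2^{-k(d-1)/4}.$$
Thus (4.1) is at most $2(mu2^{-k/4})^k/k!$. Hence $v_m\le\min\{mu,K(1+\log_+(mu))\}$ and $b\le K\sqrt u$. Inequality 3.1 supplies the lower bound.

Next let $1<L<\infty$. For $k\ge4L$,
$$P(\Gamma_d\ge k\ell_d)\le2^de^{-kd/(2L)}\le e^{-kd/(4L)}.$$
Thus (4.1) is at most $((m/L)e^{-k/(4L)})^k$. Hence $v_m\le\min\{m,KL(1+\log_+(m/L))\}$ and $b\le K\sqrt L$.

For the lower bound, which also covers $L=\infty$, take any $d$ with $\rho=d/\ell_d>1$. Use $k=\lceil\min(d,\rho)/2\rceil$ observations. With probability at least $P(\Gamma_d>d)\ge c$, their smallest $d$-dimensional quadrant has volume below $e^{-\ell_d}$. On this event the observations attaining at least one of the $d$ coordinate maxima are shattered. Their number is independent of the event and has mean $k(1-(1-1/k)^d)\ge k/2$. So $a\ge c\sqrt k\ge c\sqrt\rho$. ∎

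Taking just one finite $\ell_d$ shows how the critical function of [8] depends on the dimension. With absolute constants,
$$\sup_nE\sup_{t\in[0,1]^d,\ |t|\le\sigma}|U_n(Q_t)|\asymp\begin{cases}\sqrt{\sigma\,e_d(\log1/\sigma)},&0<\sigma\le e^{-d},\\ \sqrt{d/\log(1/\sigma)},&e^{-d}<\sigma\le1/2.\end{cases}$$

**Theorem 4.1.** *Let $q_d\in\mathcal Q^*$, $d\in\mathbf N$. Give each $d$-dimensional $Q_t$ with $|t|\le1/2$ the weight $q_d(|t|)$. This weight is admissible, jointly over all $d$, if and only if (1.3) and (1.4) hold and*
$$\frac{q_d(\sigma)}{\sqrt{d/\log(1/\sigma)}}\to\infty\quad\text{as}\quad\frac d{\log(1/\sigma)}\to\infty,\quad 0<\sigma\le\tfrac12. \tag{4.2}$$

**Proof.** Each $\mathcal C_y$ has the form in Inequality 4.1, with
$$L(y)=\sup\{d/\log(1/\sigma):q_d(\sigma)\le y,\ 0<\sigma\le1/2\}.$$
If $L(y)>1$, then $u(y)\ge c$. Hence $A(\mathcal C_y)=o(y)$ at $0$ is equivalent to (1.4).

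At $\infty$ it is equivalent to $L(y)=o(y^2)$, which is a restatement of (4.2). In that case every $b(\mathcal C_y)$ is finite, so every $\mathcal C_y$ is Donsker. Theorem 3.1 applies. ∎

Condition (4.2) is not redundant. Take $q_d(\sigma)=1+d^2\sigma^{1/4}$, whose envelope is bounded. Dudley's entropy bound for a class of VC dimension $d$ gives
$$E\sup_{|t|\le\sigma}|W(Q_t)|\le K\sqrt{d\sigma\log(1/\sigma)}.$$
Summing over dyadic $\sigma$, the expected weighted supremum in dimension $d$ is at most $Kd^{-3/2}$. This is summable in $d$, so the weight is pregaussian. But (4.2) fails along $\sigma=d^{-8}$.

## 5. Weight functions for convex sets

Let $P$ be uniform on the unit disc $B$, and let $C$ range over the convex polygons with rational vertices. This class is Donsker; see BOLTHAUSEN [4]. Put $\mathcal D_\sigma=\{B\setminus C:P(B\setminus C)\le\sigma\}$.

**Inequality 5.1.** *For all sufficiently small $\sigma>0$ we have $A(\mathcal D_\sigma)\asymp\sigma^{1/4}$.*

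**Proof.** Take $\lfloor c\sigma^{-1/2}\rfloor$ disjoint caps, each of probability $\sigma^{3/2}$, with total probability at most $\sigma/2$. Removing any of them leaves a convex set, so one observation from each occupied cap forms a shattered set. With $m=\lceil\sigma^{-3/2}\rceil$ we get $v_m\ge c\sigma^{-1/2}$. Thus $a(\mathcal D_\sigma)\ge c\sigma^{1/4}$, and (3.1) gives the lower bound.

For the upper bound, let $T\subset B$ lie in a rectangle of area $\rho$, and put $Y_T=\sup_C|U_n(T\setminus C)|$. Points shattered by the sets $T\setminus C$ lie in $T$ and are in convex position. By VALTR [15], $k$ uniform points of a rectangle are in convex position with probability $\big(\binom{2k-2}{k-1}/k!\big)^2$. Hence
$$P(V_m\ge k)\le(16m\rho)^k/(k!)^3,\qquad v_m\le K\min\{m\rho,(m\rho)^{1/3}\}.$$
Inequality 3.1 gives $EY_T\le K\sqrt\rho$, and the Efron–Stein inequality gives $\operatorname{Var}Y_T\le K\rho$. Thus $EY_T^2\le K\rho$.

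Put $h_j=2^j\sigma$. Divide $B$ into the ring $1-\|x\|<2h_0$ and the rings $h_j\le1-\|x\|<2h_j$ for $j\ge1$, $h_j\le1$. Cut ring $j$ into $\lceil h_j^{-1/2}\rceil$ congruent sectors. Each lies in a rectangle of area $Kh_j^{3/2}$.

Suppose that $x\notin C$ lies in ring $j\ge1$. The rectangle centred at $x$ with radial side $h_j$ and tangential side $h_j^{1/2}$ lies in $B$, and at least half of it lies outside $C$. Such rectangles, taken from different sectors of one ring, have bounded overlap. So a member of $\mathcal D_\sigma$ meets at most $K\sigma h_j^{-3/2}$ sectors of ring $j$. This bound is trivial for $j=0$. By the Cauchy–Schwarz inequality,
$$E\|U_n\|_{\mathcal D_\sigma}\le K\sum_j\Big(\sigma h_j^{-3/2}\sum_{T\text{ in ring }j}EY_T^2\Big)^{1/2}\le K\sum_j\sigma^{1/2}h_j^{-1/4}\le K\sigma^{1/4}.\qquad∎$$

**Theorem 5.1.** *Let $P$ be uniform on the disc and $\tilde q\in\mathcal Q^*$. The weight $\tilde q(1-P(C))$ is admissible for the above convex sets with $P(C)<1$ if and only if $\tilde q(\sigma)/\sigma^{1/4}\to\infty$ as $\sigma\downarrow0$.*

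**Proof.** Both statements hold if $\tilde q(0)>0$. Otherwise replace sets of probability above $1/2$ by their complements. Since the whole class is Donsker, every $\mathcal C_y$ is Donsker and $A(\mathcal C_y)$ is bounded.

For small $y$ we have $\mathcal C_y=\mathcal D_\sigma$, where $\sigma$ is the largest solution of $\tilde q(\sigma)=y$. By Inequality 5.1, the condition $A(\mathcal C_y)=o(y)$ at $0$ is therefore the stated one. That condition also implies (1.3), so Theorem 3.1 completes the proof. ∎
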